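# Inferring Chains and Cycles from One Random Walk in Subexponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of an unknown edge-colored graph from the colors seen along one simple random walk. For linear chains and cycles with at most $n$ edges, we give an algorithm whose walk length and running time are $\exp(O(\sqrt n\,\log^5 n))$. The coloring is arbitrary, the starting vertex is unknown, and the walk is never restarted. The graph is recovered up to a folding equivalence that no observer can detect. In particular, every coloring of a cycle of known length is recovered up to rotation and reflection. The best earlier bound we know for arbitrary colorings is $2^{O(n)}$. We also show that the saving is special to degree-bound 2. For degree-bound 3, determining the law of the output takes $2^{\Theta(n)}$ steps in the worst case, even with two colors.

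## 1 Introduction

Let $G$ be a connected undirected graph with colored edges. A *random walk* on $G$ repeatedly crosses a uniformly chosen edge at its current vertex. Its *output* is the sequence of colors crossed. Aslam and Rivest [1] asked how efficiently the structure of such a Markov chain can be recovered from its output. For degree-bound 2, they showed how to find the smallest graph consistent with a given output in polynomial time.

The smallest consistent graph need not be the source. Every output of the chain `abbbc` is also an output of the chain `abc`, so consistency will never favor the former. The two chains differ only in how often they produce each word. We ask how long a walk, and how much computation, is needed to find the source itself.

One ambiguity cannot be removed. The *unfolding* of a cycle with color sequence $z$ is the doubly infinite sequence $\cdots zzz\cdots$. The unfolding of a chain $z$ is $\cdots zz^Rzz^R\cdots$, where $z^R$ is the reverse of $z$. A random walk on the graph has the same output law as a random walk on the integer line colored by the unfolding. Call two graphs *equivalent* if their unfoldings agree up to shift and reversal. From corresponding starting vertices, equivalent graphs have the same output law.

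Throughout, colors come from a known alphabet $\Sigma$ of size at most $n^2$. A graph with $n$ edges can use only $n$ of them.

**Theorem 1** *Let $G$ be a chain or cycle with at most $n$ edges and an arbitrary coloring. There is a randomized algorithm that, given $n$ and the output of one random walk of length $\exp(O(\sqrt n\log^5 n))$ from an arbitrary vertex, finds $G$ up to equivalence with probability at least $1-2^{-n}$. Its running time is $\exp(O(\sqrt n\log^5 n))$. The same holds if each output symbol is independently replaced by an erasure mark with a fixed probability of at most $1-2^{-\sqrt n}$.*

The *output law* of a graph is the law of its output when the walk starts from the stationary distribution.

**Theorem 2** *For connected graphs with degree-bound 3 and at most $n$ vertices, a walk of length $2^{O(n)}$ suffices to determine the output law with probability at least $2/3$. A walk of length $2^{\Omega(n)}$ is necessary, even with two colors and unlimited computation.*

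For minimum consistent inference, Raghavan [14] proved NP-completeness at degree-bound 3. Theorems 1 and 2 show that degrees 2 and 3 are also separated in the amount of data they require. We do not claim that the exponent $1/2$ in Theorem 1 is optimal.

For vertex-colored cycles, the problem is known as reconstruction of a periodic scenery. Howard [8] proved that the simple random walk determines such a scenery up to shift and reflection. Matzinger and Lember [10] and Finucane, Tamuz and Yaari [7] treated other step distributions. These results concern identifiability. The last paper lists the number of steps required, and the design of an efficient algorithm, as open problems [7, Section 7]. Howard's method relies on walks that cross a whole period without turning, and yields a bound of $2^{O(n)}$. We know of no earlier subexponential bound for all colorings. For *random* sceneries on the line, Matzinger and Rolles [11] reconstruct a finite piece from polynomially many observations.

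Trace reconstruction is a related problem, for which Burudgunte, Valiant and Wang [5] have a quasipolynomial sample bound. There each sample is read in one direction from a known end. Narayanan and Ren [12] removed the known end and obtained a subexponential bound for lengths that are prime or a product of two primes. Our walk has neither a known end nor a direction, and we place no condition on the length.

Section 2 explains the method, and Section 3 collects definitions and tools. Section 4 proves Theorem 1, and Section 5 proves Theorem 2. Section 6 proves three approximation lemmas used in Section 4.

## 2 Intuition

We learn the frequencies of the words of length $\ell$ in the unfolding, for $\ell=1,2,\ldots$ in turn. Frequencies are fractions with small denominators, so they can be rounded to their exact values and errors do not accumulate.

Suppose that we could inspect an edge, jump a prescribed distance in a random direction, inspect another edge, and so on. If such an itinerary has total length $\ell$ and turns around anywhere, it stays within fewer than $\ell$ edges. Its contribution is then already known and can be subtracted. What remains describes words of length $\ell$. This triangular structure underlies Howard's theorem.

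We cannot prescribe a jump, but waiting a geometric time gives the jump $g$ a weight proportional to $z^g$. Linear combinations of these weights can approximate the jumps we want. The sum of the absolute values of the coefficients determines the number of samples needed.

Two observations keep this sum small. First, a sequence of period at most $n$ has only $O(n\log n/\ell)$ words of length $\ell$ that can be continued in more than one way. So there are few words to tell apart when $\ell$ is large. Second, we can single out one of $M$ candidates by inspecting polylogarithmically many edges, with weights of size roughly $e^M$. Suppressing all itineraries longer than $\ell$ against weights of that size costs roughly $e^{\sqrt{\ell M}}$. Since $\ell M$ is about $n$, the cost is about $e^{\sqrt n}$ for every $\ell$.

## 3 Preliminaries

Let $\xi$ be the unfolding of $G$. Replacing $n$ by $2n$, we may assume that $\xi$ has a period $N\le n$. We may also assume that $n$ exceeds a large absolute constant. Put
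$$L=\log_2 n,\qquad K=\lceil\sqrt n\,\rceil .$$
All implicit constants are absolute.

Choose a uniformly random position modulo $N$ and a uniformly random direction, and read $\xi$ from there. This gives a stationary random sequence $Y_1Y_2\cdots$.

**Definition 1** *The* frequency *of a word $w$ of length $\ell$ is $f(w)=\Pr[Y_1\cdots Y_\ell=w]$. We write $\mathcal F_\ell$ for the set of words of length $\ell$ with positive frequency. A word $u$ is* special *if $f(ub)>0$ for at least two letters $b$.*

Every frequency is a multiple of $1/(2N)$, and $|\mathcal F_\ell|\le 2n$.

**Lemma 1** *There are at most $2n\log_2(2n)/(k+1)$ special words of length $k$.*

**Proof:** Let $H$ denote entropy in bits. By stationarity, $H(Y_{i+1}\mid Y_1\cdots Y_i)$ is nonincreasing in $i$. Hence
$$H(Y_{k+1}\mid Y_1\cdots Y_k)\le \frac{H(Y_1\cdots Y_{k+1})}{k+1}\le\frac{\log_2(2n)}{k+1}.$$
Let $u$ be special with $f(u)=c/(2N)$. Given $u$, no next letter has probability above $1-1/c$. The conditional entropy is therefore at least $-\log_2(1-1/c)\ge 1/c$. So each special word contributes at least $1/(2N)$ to the left side. ∎

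**Definition 2** *A* kernel *is a function $\varphi(t)=\sum_j\gamma_jz_j^t$ on the nonnegative integers, where the sum is finite and $0<z_j\le1$. Its* mass *is $\sum_j|\gamma_j|$. Kernels in several variables are combinations of products $z_1^{g_1}\cdots z_r^{g_r}$, and their mass is defined in the same way.*

The next three lemmas are proved in Section 6. The kernels in the first two are explicit polynomials in a single exponential. For the parameters we use, they have polynomially many terms and rational coefficients of polynomial length.

**Lemma 2** *Let $K\le\Lambda\le 2n$ and $0\le d\le\Lambda$ be integers, and let $0<\delta<1$. Let $J$ be a set of $s$ nonnegative integers $j$ with $0<|j-d|\le K$. There is a kernel $\varphi$ such that*

1. *$\varphi(d)=1$, and $\varphi=0$ on $J$;*
2. *$|\varphi(t)|\le\delta$ whenever $|t-d|>K$;*
3. *$|\varphi(t)|\le(8\Lambda)^s$ for all $t$;*
4. *the logarithm of its mass is $O\big((\Lambda/K)(sL+\log(2/\delta))\big)$.*

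Take $\Lambda=K$ and let $J$ be as large as possible. For each $d\le K$ we obtain a kernel that equals 1 at $d$ and is at most $\delta$ in absolute value elsewhere. We call it a *sharp kernel* for $d$. The logarithm of its mass is $O(KL+\log(2/\delta))$.

**Lemma 3** *Let $2\le\ell\le2n$, $\theta=1-1/\ell$ and $h\ge1$. There is a kernel $\varphi$, a polynomial in $\theta^t$ with no constant term, such that $\varphi(\ell)=1$ and*
$$|\varphi(t)|\le e^{-h}\theta^{t-\ell}\quad\text{for all }t>\ell .$$
*The logarithm of its mass is $O((\sqrt{\ell h}+h)L)$.*

**Lemma 4** *Let $v=v_0\cdots v_K$ be a word, and let $\mathcal V$ be a set of at most $2n$ words of the same length. There is a polynomial $I(y)$ in the indicators $\mathbf 1[y_i=v_i]$ that equals $\mathbf 1[y=v]$ for all $y\in\mathcal V$. Its degree is $O(L^2)$, and its coefficients are integers with absolute sum $e^{O(L^3)}$. Every monomial contains the indicators for $i=0$ and $i=K$.*

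## 4 Inference of Chains and Cycles

### 4.1 Probes

A *probe* of order $r$ is a pair $(\mathbf a,g)$, with $\mathbf a=(a_0,\ldots,a_r)\in\Sigma^{r+1}$ and $g=(g_1,\ldots,g_r)\in\mathbb Z_{\ge0}^r$. Its *length* is $r+1+\sum_i g_i$. A word *matches* the probe if it has the form
$$a_0\,{*}^{g_1}\,a_1\,{*}^{g_2}\cdots{*}^{g_r}\,a_r,$$
where each $*$ stands for an arbitrary letter.

To execute a probe on the line colored by $\xi$, start at a uniformly random vertex modulo $N$. Cross one edge, jump a distance $g_1$, cross one edge, jump a distance $g_2$, and so on. Each crossing and each nonzero jump can go in either direction. Let $U(\mathbf a,g)$ be the sum, over all choices of directions, of the probability that the crossed edges have colors $a_0,\ldots,a_r$. Then $0\le U(\mathbf a,g)\le2^{2r+1}$.

**Lemma 5** *Suppose that the frequencies of all words shorter than $\ell$ are known. If $(\mathbf a,g)$ has length less than $\ell$, then $U(\mathbf a,g)$ is known. If it has length $\ell$, then*
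$$U(\mathbf a,g)=2\sum_{w\text{ matches }(\mathbf a,g)}f(w)+(\text{a known quantity}).$$
*The known quantities can be computed in time $4^rn^{O(1)}$ for $\ell\le 2n$.*

**Proof:** Pair each choice of directions with its opposite. Suppose that the itinerary covers an interval of $k$ edges. The pair contributes twice the total frequency of the words of length $k$ that have the required colors at the crossed positions. The number $k$ is at most the length of the probe, with equality only when all directions agree. ∎

Define
$$\Phi_{\mathbf a}(z_1,\ldots,z_r)=\sum_g U(\mathbf a,g)\,z_1^{g_1}\cdots z_r^{g_r}.$$

**Lemma 6** *Let $r=O(L^3)$, and let $0<z_i\le1-1/(2n)$ be rationals of polynomial length. Then $\Phi_{\mathbf a}(z)$ can be estimated to within $e^{-O(KL^5)}$, for any prescribed implicit constant, with failure probability at most $4^{-n}$. This takes $e^{O(KL^5)}$ time and steps of the walk, from any current vertex, and the erasures of Theorem 1 are allowed.*

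**Proof:** Let $\lambda=2z/(1+z^2)$, and let the walk take $k$ steps with probability $(1-\lambda)\lambda^k$. The characteristic function of its displacement is
$$\frac{1-\lambda}{1-\lambda\cos\omega}=\frac{1-z}{1+z}\sum_{y\in\mathbb Z}z^{|y|}e^{iy\omega}.$$
So the displacement is $y$ with probability $\frac{1-z}{1+z}z^{|y|}$.

An *experiment* records one step, waits such a geometric time with parameter $z_1$, records one step, and so on until $r+1$ steps have been recorded. From a uniform start, it records $\mathbf a$ with probability
$$2^{-(r+1)}\prod_{i=1}^r\frac{1-z_i}{1+z_i}\cdot\Phi_{\mathbf a}(z).$$
The factor in front of $\Phi_{\mathbf a}$ is at least $e^{-O(L^4)}$. By Hoeffding's inequality, $e^{O(KL^5)}$ independent experiments give the required accuracy.

Before each experiment, skip a $\mathrm{Binomial}(n^4,1/2)$ number of steps. This simulates $n^4$ steps of the lazy walk modulo $N$, whose nontrivial eigenvalues lie in $[0,e^{-1/n^2}]$. Whatever the past, the resulting position is within $ne^{-n^2}$ of uniform in total variation. Also, $1-\lambda\ge1/(8n^2)$, so a geometric wait exceeds $n^4$ with probability at most $e^{-n^2/8}$. We give up if that happens. Summed over all experiments, these two errors are much smaller than $4^{-n}$.

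Finally, discard each experiment in which a recorded step is erased. Erasures are independent of the walk, and an experiment is retained with probability at least $2^{-\sqrt n(r+1)}=e^{-O(KL^3)}$. ∎

### 4.2 Singling Out a Word

Fix two letters $a$ and $b$. A *pattern* of order $r\ge1$ is a pair $(\mathbf a,\Psi)$, where $a_0=a$, $a_r=b$, and $\Psi$ is a kernel in $r$ variables. Its value on a word $w$ is
$$\sum_{g:\ w\text{ matches }(\mathbf a,g)}\Psi(g).$$

A *statistic* is a finite sum of patterns. Its *order* is the largest order of its patterns. Its *mass* is the sum of the masses of their kernels. Its *height* is the sum of the numbers $\sup_g|\Psi(g)|$, where the supremum is over all $g\in\mathbb Z_{\ge0}^r$. Mass will govern the number of samples, and height will govern the interference from probes that are too long.

A statistic vanishes on words that do not begin with $a$ and end with $b$. On all other words of length at least 2, the pattern $((a,b),1)$ has value 1.

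**Lemma 7** *The product of statistics of orders $r$ and $r'$ is a statistic of order at most $r+r'$. Its height is at most $3^{r+r'}$ times the product of their heights, and likewise for its mass.*

**Proof:** It suffices to multiply two patterns. Split the double sum according to how their interior positions interleave, allowing ties. There are at most $3^{r+r'}$ interleavings. Those that assign two colors to one position contribute nothing.

In each remaining interleaving, every old gap is a sum of new gaps and a nonnegative constant. Substituting these expressions into a kernel increases neither its supremum nor its mass. Both quantities are submultiplicative. ∎

Now fix $2\le\ell\le2n$ and put
$$\mu=\lceil n/\max(\ell,K)\rceil,\qquad\text{so that}\qquad \mu\le K\quad\text{and}\quad \ell\mu\le3n .$$
Let $\mathcal W$ be a nonempty set of words $aub$ of length $\ell$ in which $u$ is special. Then $|\mathcal W|\le2n$. If $\ell>K$, Lemma 1 also gives $|\mathcal W|=O(\mu L)$.

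The next proof uses Robson's device of marking a first disagreement by an aperiodic word [15]. Chase [6] applied the same device to trace reconstruction.

**Lemma 8** *Let $\mathcal W'\subseteq\mathcal W$ have at least two elements. There are a function $\chi:\mathcal W\to\{0,1\}$ that is not constant on $\mathcal W'$, and a statistic $X$ with $|X-\chi|\le n^{-6}$ on $\mathcal W$. The statistic has order $O(L^2)$, height $e^{O(\mu L^3)}$ and mass $e^{O(KL^4)}$.*

**Proof:** Let $d$ be the first position at which the words of $\mathcal W'$ disagree, so that $2\le d\le\ell-1$. Let $c\ne c'$ be letters that occur there.

Suppose first that $d\le K+1$. Put $\chi(w)=\mathbf 1[w_d=c]$. Let $X$ be the pattern with letters $(a,c,b)$ whose kernel is a sharp kernel for $d-2$, applied to the first gap. Taking $\delta=n^{-8}$ proves the lemma in this case.

Now suppose that $d>K+1$, so that $\ell>K$. The words of $\mathcal W'$ share the $K$ letters $y=y_1\cdots y_K$ preceding position $d$. If $yc$ and $yc'$ had periods $p,p'\le K/2$, respectively, then
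$$c=y_{K+1-p}=y_{K+1-p-p'}=y_{K+1-p'}=c'.$$
So one of these two words, call it $v$, has no period at most $K/2$. Let $\chi(w)$ indicate that $v$ occurs in $w$ ending at position $d$. This function is not constant on $\mathcal W'$.

Consider the windows of $K+1$ letters that lie within positions $2,\ldots,\ell-1$ of a word. Give the window starting at position $j+2$ the index $j$. The window of interest has index $d_0=d-K-2$. Let $J$ be the set of indices $j$ with $0<|j-d_0|\le K$ at which $v$ occurs in some word of $\mathcal W$. Two occurrences of $v$ in one word are more than $K/2$ apart, so
$$s:=|J|\le4|\mathcal W|=O(\mu L).$$
Let $\varphi$ be the kernel of Lemma 2 for $\Lambda=\ell$, $d_0$ and $J$, with $\delta$ to be chosen below.

All windows of words in $\mathcal W$ belong to $\mathcal F_{K+1}$. Let $I$ be the polynomial of Lemma 4 for $v$ and this set. For $w\in\mathcal W$,
$$\Big|\sum_j\varphi(j)\,I(\text{window $j$ of }w)-\chi(w)\Big|\le\ell\delta. \tag{1}$$

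Each monomial of $I$ prescribes letters at some offsets in the window, including both ends. Turn it into a pattern by placing these letters between $a$ and $b$. Apply $\varphi$ to the first gap and the constant 1 to the last. Apply to each remaining gap the sharp kernel for its prescribed length, with the same $\delta$. Let $X$ be the sum of these patterns, weighted by the coefficients of $I$.

If the sharp kernels were exact indicators, $X(w)$ would equal the sum in (1). Each product of sharp kernels differs from its ideal value by at most $\delta$. There are $e^{O(L^3)}$ gap vectors of length $\ell$, the coefficients of $I$ have absolute sum $e^{O(L^3)}$, and $|\varphi|\le e^{O(sL)}$. Hence
$$|X(w)-\chi(w)|\le\delta\, e^{O(L^3+\mu L^2)}.$$
Choose $\delta$ with $\log(1/\delta)=O(L^3+\mu L^2)$ so that this is at most $n^{-6}$.

The height of $X$ is $e^{O(L^3+sL)}=e^{O(\mu L^3)}$. The logarithm of the mass of $\varphi$ is
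$$O\big((\ell/K)(\mu L^2+L^3)\big)=O(KL^3).$$
Each pattern also has $O(L^2)$ sharp kernels, each of mass $e^{O(KL^2)}$. So the mass of $X$ is $e^{O(KL^4)}$. ∎

We now halve the set of candidates repeatedly, as in the partial identification method of Wigderson and Yehudayoff [18].

**Lemma 9** *There are a word $w^*\in\mathcal W$ and a statistic $P$ such that*
$$\big|P(w)-\mathbf 1[w=w^*]\big|\le n^{-4}\quad\text{for all }w\in\mathcal W .$$
*The statistic has order $O(L^3)$, height $e^{O(\mu L^4)}$ and mass $e^{O(KL^5)}$. Given $\mathcal W$, it can be written out in time $e^{O(L^4)}$.*

**Proof:** Start with $\mathcal W'=\mathcal W$. While $\mathcal W'$ has more than one element, apply Lemma 8 and keep the smaller of the two parts into which $\chi$ splits it. Record $X$ if the retained part has $\chi=1$, and record $1-X$ otherwise.

After at most $\log_2(2n)$ rounds, one word $w^*$ remains. Let $P$ be the product of the recorded statistics. On $w^*$, every factor is within $n^{-6}$ of 1. On any other word of $\mathcal W$, some factor is within $n^{-6}$ of 0, and all factors are at most $1+n^{-6}$ in absolute value. This gives the stated accuracy, and Lemma 7 gives the order, height and mass.

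There are $e^{O(L^4)}$ patterns in $P$. Each involves $O(L^3)$ kernels with polynomially many terms, which gives the time bound. ∎

### 4.3 The Algorithm

**Lemma 10** *Suppose that the frequencies of all words shorter than $\ell$ are known, and let $P$ be as in Lemma 9. Then $\sum_{|w|=\ell}f(w)P(w)$ can be estimated to within $n^{-4}$, with failure probability at most $3^{-n}$, using $e^{O(KL^5)}$ time and steps.*

**Proof:** For each $t$, let
$$R_t=\sum_{(\mathbf a,\Psi)\text{ in }P}\ \ \sum_{g:\ (\mathbf a,g)\text{ has length }t}\Psi(g)\,U(\mathbf a,g).$$
By Lemma 5, $R_t$ can be computed exactly for $t<\ell$, and
$$R_\ell=2\sum_{|w|=\ell}f(w)P(w)+(\text{a known quantity}).$$
These computations take time $e^{O(L^4)}$.

Let $r=O(L^3)$ be the order of $P$. For every $t$,
$$|R_t|\le 2^{2r+1}\,t^r\cdot\mathrm{height}(P).$$
With $\theta=1-1/\ell$, we have $\theta^{-\ell}\le4$ and $\sum_t t^r\theta^t=e^{O(rL)}$. It follows that
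$$\sum_{t>\ell}\theta^{t-\ell}|R_t|\le e^{O(\mu L^4)}.$$
Take the kernel $\varphi$ of Lemma 3, with $h=O(\mu L^4)$ large enough that
$$\sum_{t>\ell}|\varphi(t)R_t|\le n^{-4}.$$
Since $\ell\mu\le3n$ and $\mu\le K$, the logarithm of its mass is $O((\sqrt{\ell h}+h)L)=O(KL^5)$.

It remains to estimate $\sum_t\varphi(t)R_t$ to within $n^{-4}$. Expand $\varphi$ and the kernels of $P$ into exponentials, and substitute $t=r'+1+\sum_i g_i$ in each pattern of order $r'$. The sum becomes a linear combination of $e^{O(L^4)}$ values $\Phi_{\mathbf a}(z)$. Its coefficients have absolute sum at most
$$\mathrm{mass}(\varphi)\cdot\mathrm{mass}(P)=e^{O(KL^5)}.$$
Because $\varphi$ has no constant term, every $z_i$ is at most $\theta\le1-1/(2n)$. So Lemma 6 applies to each of these values.

Subtracting the known terms and dividing by 2 gives the estimate. ∎

The complete procedure is shown in Figure 1.

```
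Input:
  n - bound on the period of the unfolding
  the output of one random walk
Output:
  y - a period of the unfolding, up to rotation and reversal
Procedure:
  estimate and round the frequency of each letter;
  for l = 2 to 2n
    list the words aub such that au and ub are in F_(l-1);
    for each listed aub such that u is not special
      f(aub) = f(au);
    end
    while some listed word aub has unknown frequency do
      W = the listed words of unknown frequency with ends a, b;
      construct w* and P for W (Lemma 9);
      e = estimate of the sum of f(w)P(w) (Lemma 10);
      subtract from e the terms of listed words of known frequency;
      f(w*) = the fraction with denominator at most 2n nearest to e;
    end
  end
  choose any word w in F_(2n);
  y = the prefix of w whose length is the least period of w;
```

Figure 1: Algorithm for recovering the unfolding.

**Claim 1** *If all estimates have their stated accuracy, the algorithm in Figure 1 finds all frequencies of words of length at most $2n$ exactly. Its output is correct.*

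**Proof:** Distinct fractions with denominators at most $2n$ differ by at least $1/(4n^2)$. So an estimate with error $O(n^{-4})$ determines a frequency. For single letters, use Lemma 6 with $r=0$, where $\Phi_{(a)}=2f(a)$.

Suppose that the frequencies are correct below length $\ell$. Unlisted words of length $\ell$ have frequency zero. If $aub$ is listed and $u$ is not special, then $b$ is the only continuation of $u$. Hence $f(aub)=f(au)$.

In the **while** loop, $P$ vanishes on words with other end letters. After the subtraction, $e$ is therefore within $n^{-4}$ of $\sum_{w\in\mathcal W}f(w)P(w)$. By Lemma 9, this sum is within $n^{-4}$ of $f(w^*)$. So the rounding is correct, and the induction continues.

Finally, let $w\in\mathcal F_{2n}$ have least period $p$. It also has period $N$, and $p+N\le2n$. The Fine–Wilf theorem [9] states that a word with periods $p$ and $N$ and length at least $p+N$ has period $\gcd(p,N)$. Thus $p$ divides $N$. Since $w$ contains a full period of $\xi$ or its reverse, repeating $y$ gives $\xi$ up to shift and reversal. ∎

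**Proof of Theorem 1:** At most $4n^2$ words are listed for each $\ell$, and each pass through the **while** loop settles one of them. So there are $O(n^3)$ calls to Lemma 10, each using a fresh portion of the walk. The total failure probability is at most $2^{-n}$. The total time and walk length are $e^{O(KL^5)}$. ∎

**Corollary 1** *Any coloring of the vertices of a cycle of known length $n$, with colors from $\{1,\ldots,n\}$, can be recovered up to rotation and reflection from the vertex colors seen along one simple random walk. The walk length and running time are $\exp(O(\sqrt n\log^5 n))$, and the failure probability is at most $2^{-n}$.*

**Proof:** Color each edge by the unordered pair of colors at its ends. The edge output can be computed from the vertex output, so Theorem 1 applies.

If two consecutive edges have different pairs, their common vertex has the unique color shared by both pairs. This determines all other vertex colors in turn. If all edges have the same pair, the vertex coloring is constant or alternating, and it is determined up to rotation. ∎

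## 5 Graphs of Degree-Bound 3

We prove Theorem 2, beginning with the lower bound.

For $m\ge2$, take vertices $i^+$, $i^-$ and $i^0$ for $1\le i\le m$. Join $i^0$ to $i^+$ and to $i^-$. For $i<m$, join $i^+$ to $(i+1)^+$ and $i^-$ to $(i+1)^-$. Attach a pendant edge to each of $1^+$, $1^-$, $m^+$ and $m^-$. The result is a ladder with subdivided rungs. It has $3m+4$ vertices and degree-bound 3.

In the graph $G$, the pendant edges at $1^+$ and $m^+$ have color 1. In the graph $G'$, the pendant edges at $1^+$ and $m^-$ have color 1. All other edges have color 0.

**Lemma 11** *The graphs $G$ and $G'$ have different output laws. From a stationary start, their outputs of length $T$ are within $T(2/3)^m$ in total variation.*

**Proof:** Consider the word $10^{m-1}1$. Walks that produce it by crossing the same 1-edge twice cannot reach the far end of the ladder. They contribute equally in the two graphs. Walks that produce it by crossing both 1-edges exist in $G$ but not in $G'$. So the laws differ.

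Call a maximal time interval without a visit to a vertex $i^0$ a *stretch*. During a stretch the walk stays on one side of the ladder, $+$ or $-$. Condition on the trajectory with the sides forgotten. The sides of the stretches are then independent and uniform.

Given a walk on $G$, change the side of every stretch that crosses a pendant edge at level $m$. The result is distributed as a walk on $G'$. It has the same output unless some stretch crosses pendant edges at both ends of the ladder.

Such a stretch contains $m$ consecutive steps, each taken from a vertex of degree 3 and avoiding its rung. Starting at any given time, this has probability at most $(2/3)^m$. A union bound over the $T$ times completes the proof. ∎

Distinguishing $G$ from $G'$ with probability $2/3$ therefore requires $T\ge\frac13(3/2)^m=2^{\Omega(n)}$.

For the upper bound, take two graphs with at most $n$ vertices each. The difference between their probabilities for a word $w$ has the form $x^{\top}A_wy$. Here $A_w$ is a product of matrices of dimension at most $2n$, one for each letter. The spaces spanned by $\{A_wy:|w|\le k\}$ grow strictly with $k$ until they stabilize. So if the laws differ, they differ on a word of length at most $2n$.

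In a graph of degree-bound 3 with degree sum $D\le3n$, the probability of such a word is a multiple of $1/(6^{2n}D)$. A nonzero difference is therefore at least $6^{-2n}/(9n^2)$.

The lazy walk on a connected graph mixes in polynomial time. As in Lemma 6, a walk of length $2^{O(n)}$ thus suffices to estimate all these word probabilities to within a third of that gap. Any graph that fits the estimates to this accuracy has the correct output law. This proves Theorem 2. ∎

## 6 Approximation Results

We use the following standard properties of the Chebyshev polynomial $T_k$.

- It satisfies $|T_k|\le1$ on $[-1,1]$, and it is increasing on $[1,\infty)$.
- It satisfies $T_k(1+y)\ge\frac12(1+\sqrt y)^k$ for $y\ge0$.
- Its coefficients have absolute sum at most $3^k$.

Combining a few exact zeros with a Chebyshev polynomial is a known method in small-error approximation [4]. Lemma 3 is also closely related to the estimates of Borwein, Erdélyi and Kós [3].

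### 6.1 Proof of Lemma 2

Put $\theta=1-1/\Lambda$, $x=\theta^t$ and $x_0=\theta^d$. Then $x_0\ge1/4$, and
$$|\theta^t-\theta^d|\ge\theta^d\big(1-\theta^{|t-d|}\big)\ge\frac{\min(|t-d|,\Lambda)}{8\Lambda}.$$
Let $\eta=K/(8\Lambda)$ and define
$$\varphi(t)=\prod_{j\in J}\frac{x-\theta^j}{x_0-\theta^j}\cdot\frac{T_k\big(1+\eta^2-(x-x_0)^2\big)}{T_k(1+\eta^2)} .$$
Property 1 is immediate.

On $0\le x\le1$, the product over $J$ is at most $(8\Lambda)^s$ in absolute value, and the last factor is at most 1. This gives property 3.

If $|t-d|>K$, then $|x-x_0|\ge\eta$. The last factor is then at most $2(1+\eta)^{-k}$ in absolute value. So property 2 holds for some $k=O(\eta^{-1}(sL+\log(2/\delta)))$.

The mass is at most $(16\Lambda)^s18^k$, which gives property 4. ∎

### 6.2 Proof of Lemma 3

Put $s=\min(\ell,\lceil h\rceil)$ and $x=\theta^{t-\ell}$. Define
$$\varphi(t)=x\prod_{i=1}^s\frac{x-\theta^i}{1-\theta^i}\cdot\frac{T_k(x\theta^{-s})}{T_k(\theta^{-s})}.$$
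Then $\varphi(\ell)=1$, and $\varphi$ vanishes at $\ell+1,\ldots,\ell+s$.

We have $1-\theta^i\ge1/\ell$ and $\theta^{-s}\ge1+s/\ell$. Hence, for $t>\ell+s$,
$$|\varphi(t)|\le 2x\,\ell^s\big(1+\sqrt{s/\ell}\,\big)^{-k}.$$
This is at most $e^{-h}x$ for some
$$k=O\big(\sqrt{\ell/s}\,(sL+h)\big)=O\big((\sqrt{\ell h}+h)L\big).$$
Since $\theta^{-s}\le\theta^{-\ell}\le4$, the mass of $\varphi$ as a polynomial in $\theta^t$ is at most $4(5\ell)^s48^k$. ∎

### 6.3 Proof of Lemma 4

We use the probabilistic polynomial for AND due to Beigel, Reingold and Spielman [2] and Tarui [16]. It rests on the isolation method of Valiant and Vazirani [17].

For $S\subseteq\{0,\ldots,K\}$, let $e_S(y)$ be the number of $i\in S$ with $y_i\ne v_i$. Choose $S$ at random as follows. Pick $k$ uniformly from $\{1,\ldots,\lceil\log_2(K+2)\rceil\}$, and include each index independently with probability $2^{-k}$.

Suppose that $y$ differs from $v$ in $e\ge1$ places. With probability $\Omega(1/L)$ we pick the $k$ satisfying $2^{k-1}\le e<2^k$. In that case,
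$$\Pr[e_S(y)=1]=e\,2^{-k}(1-2^{-k})^{e-1}\ge1/8 .$$
Take $O(L^2)$ independent sets $S$. With probability at least $1/2$, every $y\in\mathcal V\setminus\{v\}$ has $e_S(y)=1$ for one of them. This condition can be checked directly, so repeated trials find such a family with negligible probability of failure.

Put
$$I(y)=\mathbf 1[y_0=v_0]\,\mathbf 1[y_K=v_K]\prod_S\big(1-e_S(y)\big).$$
Then $I(v)=1$, and $I$ vanishes on the rest of $\mathcal V$. Each factor $1-e_S$ is affine in the indicators, with integer coefficients of absolute sum at most $2K+3$. The bounds on degree and coefficients follow. ∎

## 7 Conclusion

Every colored chain or cycle can be recovered, up to equivalence, from a single random walk in time $\exp(O(\sqrt n\log^5 n))$. At degree-bound 3, exponentially many steps can be necessary even to determine the output law.

A gap remains between this algorithm and those for minimum consistent inference, which for degree-bound 2 now run in linear time [13]. We prove no matching lower bound for degree-bound 2. The square root in our exponent enters through Lemma 3, which treats the contribution of long probes as arbitrary. Using the structure of that contribution may give a smaller exponent. We leave open whether $\exp(n^{o(1)})$ steps suffice for every cycle.
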